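# A Homogeneous and Self-Dual Linear Programming Algorithm with Fewer than √n L Iterations for Long Right-Hand Sides and Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The homogeneous and self-dual algorithm solves a linear program with $n$ variables and data length $L$ in $O(\sqrt nL)$ iterations. For integer data and a constraint matrix $A$ of full row rank, we give a deterministic algorithm that needs
$$O\big((n^{1/3}L+n^{3/5}L^{13/15}\lambda^{2/15})\log^2(2n)\big)$$
iterations. Here $\lambda=\log_2(2n\rho)$, and $\rho\le2^L$ is a given bound on the entries of the simplex tableaux of $A$. This is smaller than $\sqrt nL$ by a power of $n$ when $L\ge n^{3/4+\epsilon}\lambda$, and it gives no gain when $L\le n^{3/4}\lambda$. The algorithm returns a strictly complementary solution of the homogeneous model and decides the feasibility of both the primal and the dual. With polynomial-time pre- and postprocessing, $O(n^{22/15}L_A\log^2(2n))$ iterations suffice for every right-hand side and cost vector, where $L_A$ is the length of $A$.

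**Key words:** Linear programming, homogeneous and self-dual model, iteration complexity, circuit imbalance.

## 1 Introduction

We study the pair of problems
$$(LP)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (LD)\quad\max\{b^Ty: z=c-A^Ty\ge0\},$$
where the data are integers and $A$ is an $m\times n$ matrix of rank $m$. Let $L\ge\log_2(2n)$ be such that all subdeterminants of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$ have absolute value at most $2^L$. Up to a constant factor, the length of the data is such a number.

Simplifying the method of Ye, Todd and Mizuno [20], Xu, Hung and Ye [19] apply Newton's method to the model
$$(HLF)\qquad Ax=b\tau,\quad z=c\tau-A^Ty,\quad\kappa=b^Ty-c^Tx,\quad(x,\tau,z,\kappa)\ge0 .$$
Their Theorem 5 states that $O(\sqrt nL)$ iterations give a strictly complementary solution, that is, one with $x+z>0$ and $\tau+\kappa>0$. Such a solution solves (LP) and (LD) or shows that at least one of them is infeasible.

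Later work has improved both factors. Lee and Sidford [12] replace $\sqrt n$ by $\sqrt m$, up to logarithms. A second line of work, begun by Tardos [16] and Vavasis and Ye [18], removes the dependence on $b$ and $c$. Its bounds can be expressed through the circuit imbalance [7]
$$\rho(A)=\max\{|(A_{\mathcal B}^{-1}A)_{ij}| : \mathcal B\text{ a basis},\ i,j\}.$$
Given $\rho\ge\rho(A)$, put $\lambda=\log_2(2n\rho)$. Dadush, Huiberts, Natura and Végh [4] need $O(n^{2.5}\lambda\log n)$ iterations, even with $\rho(A)$ minimized over column scalings. Dadush, Natura and Végh [6] need $O(mn)$ approximate LP solves. Allamigeon et al. [1] bound the number of iterations by the shape of the central path. Strongly polynomial algorithms with very large exponents have recently been announced; see [14] and the account there.

Our algorithm has the following properties.

- For $\rho(A)\le\rho\le2^L$, it finds a strictly complementary solution of (HLF) in
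$$O\big((n^{1/3}L+n^{3/5}L^{13/15}\lambda^{2/15})\log^2(2n)\big)\tag{1}$$
iterations (Theorem 12).
- It decides the feasibility of (LP) and of (LD) separately.
- If the subdeterminants of $A$ are bounded by a given $\Delta$, polynomial-time pre- and postprocessing reduce the count to $O(n^{22/15}(n+\log\Delta)\log^2(2n))$ for all $b$ and $c$ (Theorem 14).

The second term in (1) equals $\sqrt nL\,(n^{3/4}\lambda/L)^{2/15}$. Suppose that $m$ and $n-m$ are proportional to $n$ and $n^{3/4+\epsilon}\le L/\lambda\le n^{13/6-\epsilon}$. Then (1) is polynomially smaller than all the iteration bounds in $L$ and $\lambda$ quoted above. Since the length of the data is at least $n$, (1) also improves the bound of [19] for every matrix with $\lambda\le n^{1/4-\epsilon}$. We do not improve the factor $\sqrt n$ when $L\le n^{3/4}\lambda$.

As in [19], arithmetic is exact. An *iteration* consists of $O(1)$ solves with matrices $T\Theta T^T$, $O(1)$ products with $T$ or $T^T$, and $O(n)$ further operations. Here $\Theta$ is positive diagonal and $T$ is a block-diagonal part of a simplex tableau. Subproblems on different diagonal blocks therefore share their iterations. We also count the computation of a tableau as an iteration.

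The algorithm passes through many orders of magnitude at once. It splits the variables by magnitude into independent subproblems. If few entries of an optimal solution lie in the range of a subproblem, we solve it by a method designed for sparse solutions. Only few ranges contain many entries, and each variable crosses such a range only once. On those subproblems, the algorithm of [19] with an adaptive step is therefore fast on average.

## 2 The homogeneous model with an adaptive step

Throughout, $e$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm, and products and quotients of vectors are componentwise. "Within $\varepsilon$" refers to the maximum norm. We put
$$\omega=40n\rho,\qquad K=\omega^7,$$
so that $\log K=\Theta(\lambda)$.

A problem with $\nu\le n$ variables is described by two affine spaces $d+V$ and $f+V^\perp$. They consist of the solutions of its equations and of its dual slack vectors, without sign constraints. An *affine pair* is a point $(\xi,\zeta)$ of their product. For $0\le\delta\le1$, it is a *$\delta$-solution* if its entries lie in $[-\delta,K]$ and $\xi^T\zeta\le\delta$.

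Any two affine pairs satisfy $\xi^T\zeta'+\xi'^T\zeta=\xi^T\zeta+\xi'^T\zeta'$. For two $\delta$-solutions, each product on the left is at least $-K\delta$. Hence
$$\xi_j\zeta_j'\le K^2\delta\quad\text{for all }j.\tag{2}$$

Let $\mathcal L$ be the subspace of vectors $(x,\tau,z,\kappa)$ that satisfy the three equations of (HLF) for some $y$. On $\mathcal L$ we have $x^Tz+\tau\kappa=0$. Its points with $\tau=1$ are the vectors $(\xi,1,\zeta,-\xi^T\zeta)$ with $(\xi,\zeta)$ an affine pair. Thus, if $(x,\tau,z,\kappa)\ge0$ lies in $\mathcal L+\theta e$ and $\tau>\theta\ge0$, then
$$\xi=\frac{x-\theta e}{\tau-\theta},\qquad\zeta=\frac{z-\theta e}{\tau-\theta}\tag{3}$$
is an affine pair. Its entries are at least $-\theta/(\tau-\theta)$, and $\xi^T\zeta\le\theta/(\tau-\theta)$.

We use the generic algorithm of [19], started from $x=z=e$, $\tau=\kappa=1$, $y=0$, with $\gamma=1-\eta$ and unit steps. Regard $(\tau,\kappa)$ as one more pair $(x_j,z_j)$. Lemmas 2–4 of [19] give the following facts.

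- Each iterate lies in $\mathcal L+\theta e$, where $\theta$ is the mean of the products $x_jz_j$.
- The direction satisfies $zd_x+xd_z=\gamma\theta e-xz$ and $d_x^Td_z=0$.
- A step multiplies $\theta$ by $\gamma$.
- The entries of an iterate sum to $(\nu+1)(1+\theta)\le4n$.

The *primal rule* takes the largest $\eta\in[0,0.1]$ for which $h=(d_x/x,d_\tau/\tau)$ satisfies $\|h\|\le0.1$. The *dual rule* is the same with $x$ and $z$ exchanged. The estimate in part (iii) below is a discrete form of a bound on the length of the primal central path in [15].

**Lemma 1.** *Under the primal rule, every iterate has the following properties.*

i. *It is positive, and all products $x_jz_j$ and $\tau\kappa$ lie in $[0.97\theta,1.03\theta]$. Every entry is at least $\theta/\omega$.*

ii. *If $(\xi,\zeta)$ is a $\theta$-solution with entries at most $3$, then $\tau\ge1/(20n)$, $x\ge\xi/\omega$ and $z\ge\zeta/\omega$. If also $\theta\le1/\omega$, then (3) is an $\omega\theta$-solution.*

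iii. *It is reached in $O(\ln(1/\theta)+\sqrt{\Phi\ln(1/\theta)})$ steps, where $\Phi=\max\{0,-\ln\tau-\sum_j\ln x_j\}$. In particular, $O(\sqrt\nu\log(\omega/\theta))$ steps suffice.*

**Proof.** Put $w_j=x_jz_j/\theta$ and $h'_j=(d_z)_j/z_j$, including the extra pair, and assume inductively that $\|w-e\|\le0.03$. We have $w_j(h_j+h_j')=1-\eta-w_j$ and $\sum w_jh_jh_j'=0$. Therefore
$$-\eta\,e^Th=\sum w_jh_j^2-(e-w)^Th\ge0.97\|h\|^2-0.03\|h\|.\tag{4}$$
For $\eta=0$ this gives $\|h\|<0.1$. As $h$ is affine in $\eta$, the rule chooses $\eta>0$, with $\eta=0.1$ or $\|h\|=0.1$. The new value of $w_j$ is $1+w_jh_jh_j'/\gamma$, and $|w_jh'_j|\le0.1+0.03+0.103$. So the new $w$ satisfies $\|w-e\|\le0.0233/0.9<0.03$. Since all entries are at most $4n$, (i) follows.

Polarizing the identity $x^Tz+\tau\kappa=0$ on $\mathcal L$ gives
$$x^T\zeta+z^T\xi+\kappa=\theta(e^T\xi+e^T\zeta+1)+(\tau-\theta)\xi^T\zeta\le11n\theta .$$
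The negative terms on the left total at most $4n\theta$ in absolute value. Hence $\kappa$, $x_j\zeta_j$ and $z_j\xi_j$ are at most $15n\theta$. Together with (i), this proves (ii).

A step increases $-\ln\tau-\sum\ln x_j$ by at least $-e^Th$. By (4), this is at least $0.006/\eta$ if $\|h\|=0.1$, and at least $-0.03$ if $\eta=0.1$. The values of $\eta$ sum to at most $\ln(1/\theta)$, so at most $10\ln(1/\theta)$ steps have $\eta=0.1$. By Cauchy–Schwarz, the number $I$ of other steps satisfies $0.006I^2\le(\Phi+0.3\ln(1/\theta))\ln(1/\theta)$. □

## 3 A method for problems with a sparse solution

The next lemma is a variant of the reweighted least-squares method of Ene and Vladu [8], which descends from [2].

**Lemma 2.** *Let $U$ be a subspace, $g\notin U^\perp$, and $w\ge w_0e$ with $0<w_0\le1$. With $O(w_0^{-1/3}\log(2/w_0))$ weighted projections onto $U$, one can find one of the following:*

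a. *a vector $h\in U$ with $g^Th=1$, $\|h\|_\infty\le3$ and $\sum w_jh_j^2\le1$;*

b. *vectors $r\ge w$ and $y\in g+U^\perp$ with $e^T(r-w)\le2$ and $\sum y_j^2/r_j\le1$.*

**Proof.** Start with $r=w$. Let $h$ minimize $E=\sum r_jh_j^2$ over $h\in U$ with $g^Th=1$. Then $y=rh/E$ lies in $g+U^\perp$. If $E\ge1$, return $r$ and $y$. Otherwise put $r'_j=r_jh_j^2$ where $|h_j|\ge2$, put $r'_j=r_j$ elsewhere, and repeat with $r'$.

Every feasible $h'$ satisfies
$$\sum r'_jh_j'^2\ge2\sum r_jh_jh'_j-\sum r_j^2h_j^2/r'_j=E+e^T(r'-r).$$
So $e^T(r-w)<1$ as long as $E<1$. One update adds at most $E$, so $e^T(r-w)\le2$ at all times.

Let $\beta=2w_0^{-1/3}$. An update with $\|h\|_\infty>\beta$ adds at least $3w_0^{1/3}$ to $e^Tr$, so there are at most $w_0^{-1/3}$ such updates. For each $j$, the event $|h_j|\ge2$ occurs at most $\log_4(3/w_0)$ times. Hence the average of $\lceil\beta\log_4(3/w_0)\rceil$ vectors $h$ with $\|h\|_\infty\le\beta$ satisfies (a). □

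We combine this with a potential function in the style of Karmarkar [11], whose weights are doubled as in Clarkson's algorithm [3].

**Lemma 3.** *Let $0<\varepsilon\le K^{-2}$ and let $s\ge1$ be an integer. There is a procedure whose output, if any, is a $K^2\varepsilon$-solution. Suppose that some affine pair is within $\varepsilon$ of a complementary pair with entries in $[0,1]$, at most $2s$ of which exceed $\varepsilon$. Then the procedure produces an output within*
$$O\big(s^{2/3}n^{1/3}\log^2(2n)\log(1/\varepsilon)\big)$$
*iterations.*

**Proof.** Let $\mathcal H$ be the affine space of vectors $v=(\theta,x,z,\kappa,\sigma)$ with $(x,1,z,\kappa)\in\mathcal L+\theta e$ and $e^Tv=10n$. These vectors have $\nu'=2\nu+3$ entries. The space contains a point $v^0\ge e$ whose entries other than $\sigma$ equal 1.

Let $(\xi,\zeta)$ be the assumed affine pair. The choice
$$\theta=3n\varepsilon,\qquad (x,1,z,\kappa)=(1-\theta)(\xi,1,\zeta,-\xi^T\zeta)+\theta e$$
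defines a nonnegative point $v^*\in\mathcal H$. The set $S$ of its entries exceeding $\varepsilon'=6n\varepsilon$ has size at most $s'=\min\{2s+1,\nu'\}$.

Put $F=\lceil s'\log_2(8\nu')\rceil$ and $Q=25F$. Start with $v=v^0$ and weights $w_j=s'/\nu'$. We maintain $v\in\mathcal H$ and $v\ge\varepsilon'e$. While $\theta=v_1>100Q\varepsilon'$, apply Lemma 2 with
$$U=\{h: v+vh\in\mathcal H\},\qquad g=w-Qe_1,$$
where $e_1$ is the first unit vector. Then update as follows.

- In case (a), replace $v$ by $(1-\varepsilon')v(e+h/6)+\varepsilon'v^0$.
- In case (b), double every $w_j$ with $y_j>w_j$.

On termination $\theta\le K\varepsilon$, so (3) with $\tau=1$ is a $K^2\varepsilon$-solution.

Consider case (b). The doubled indices with $r_j\ge2w_j$ have total weight at most $e^T(r-w)\le2$. The other doubled indices satisfy $w_j\le2y_j^2/r_j$, so they also have total weight at most 2. Thus $e^Tw$ grows by at most 4, and each weight is doubled at most $\log_2(8\nu')$ times.

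Suppose that case (b) has occurred at most $F$ times so far, so that $e^Tw\le5F$. Put $\pi=v^*/v$. Then $\pi-e\in U$, $\pi_1\le1/2$, and $\pi_j\le1$ outside $S$. Hence
$$g^T(\pi-e)\ge\sum_{j\in S}w_j\pi_j+7.5F .$$
In particular $g\notin U^\perp$. In case (b) we also have
$$g^T(\pi-e)=y^T(\pi-e)\le\sum_{j\in S}y_j\pi_j+\|y\|_1,\qquad\|y\|_1\le\sqrt{e^Tr}\le3F .$$
So some weight in $S$ is doubled. It follows that case (b) occurs at most $F$ times.

The potential
$$Q\ln\theta-\sum_jw_j\ln\frac{v_j}{10n}$$
starts at $O(Q\log(2n))$ and stays above $Q\ln\varepsilon'$. Case (b) raises it by at most $4\ln(10n/\varepsilon')$. In case (a), the multiplication by $e+h/6$ lowers it by at least $1/6-1/36$, and the mixing with $v^0$ raises it by at most $0.03$. So there are $O(Q\log(1/\varepsilon))$ calls to Lemma 2, each with $w_0=s'/\nu'$.

The direction space of $\mathcal H$ differs from $V\oplus V^\perp$ by $O(1)$ explicit generators and constraints. Each projection therefore costs $O(1)$ iterations. □

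## 4 Blocks and partitions

Put $W=\ker A$ and $[n]=\{1,\dots,n\}$. A nonzero vector of minimal support in $W$ or $W^\perp$ is called *elementary*. We use two standard facts [7].

- The ratio of two nonzero entries of an elementary vector is at most $\rho$ in absolute value.
- Each vector $w$ of either subspace is a sum of at most $n$ elementary vectors $g$ of that subspace that *conform* to it: $g_jw_j\ge0$ and $|g_j|\le|w_j|$ for all $j$.

Given a chain of subsets of $[n]$, choose a basis $\mathcal B$ greedily along the chain. Let $T=A_{\mathcal B}^{-1}A$, and let $\bar x$ and $\bar z$ be the basic solution and the reduced costs. For consecutive members $F\subseteq F'$ of the chain, put $J=F'\setminus F$. Let $T_J$ be the submatrix of $T$ with rows $\mathcal B\cap J$ and columns $J$, and put $W_J=\ker T_J$. The *block* on $J$ is the problem with affine spaces $\bar x_J+W_J$ and $\bar z_J+W_J^\perp$.

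**Lemma 4.** *We have*
$$W_J=\{g_J:g\in W,\ \operatorname{supp}g\subseteq F'\},\qquad W_J^\perp=\{h_J:h\in W^\perp,\ h_F=0\}.$$
*All tableaux of $T_J$ have entries bounded by $\rho$. If $Ax=b$ and $z\in c+W^\perp$, then:*

i. *$|\bar x_i|\le n\rho\max_{j\notin F}|x_j|$ for $i\notin F$, and $|\bar z_i|\le n\rho\max_{j\in F'}|z_j|$ for $i\in F'$;*

ii. *$x_J$ is within $n\rho\max_{j\notin F'}|x_j|$ of $\bar x_J+W_J$, and $z_J$ is within $n\rho\max_{j\in F}|z_j|$ of $\bar z_J+W_J^\perp$.*

**Proof.** The greedy choice gives $T_{ij}=0$ whenever a member of the chain contains $j$ but not $i$. So $T$ is block triangular, which gives the two subspaces. Pivoting inside $T_J$ yields a diagonal block of another tableau of $A$. The estimates follow from $\bar x_{\mathcal B}=Tx$ and $\bar z=z-T^Tz_{\mathcal B}$. □

Until Theorem 11, assume that (LP) has an optimal pair $(x^*,z^*)$ whose positive entries lie in $(K^{-\ell},1]$, for a known integer $\ell\ge1$. The pair itself is used only in the analysis. For integers $p,q$, put
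$$X_p=\{j:x_j^*>K^{-p}\},\qquad Z_q=\{j:z_j^*>K^{-q}\},$$
and define the cone
$$C(p,q)=\{g\in W: g_j=0\text{ for }j\in Z_q,\ \ g_j\ge0\text{ for }j\notin X_p\}.$$
Let $B(p,q)$ be the union of $X_p$ and the supports of the vectors in $C(p,q)$. This set grows with $p$, shrinks with $q$, and avoids $Z_q$. The sets $B(p,q)$ are a combinatorial counterpart of the max central path of [1].

Define $N(p,q)$ by exchanging $x$ with $z$, $W$ with $W^\perp$, and $p$ with $q$. Tucker's theorem [17] says that each coordinate is positive in a nonnegative vector of exactly one of two orthogonally complementary subspaces. Applied to the coordinates outside $X_p\cup Z_q$, it shows that $N(p,q)=[n]\setminus B(p,q)$. The word *dually* will refer to this exchange, with sets replaced by their complements.

**Lemma 5.** *If $j\in B(p,q)$, then there is a feasible $x^\circ$ with $x_j^\circ\ge K^{-p-1}$ and $z^{*T}x^\circ\le K^{-p-q}$. Moreover, $x^\circ-x^*$ is supported in $B(p,q)$ and $\|x^\circ-x^*\|_\infty\le K^{-p}$.*

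**Proof.** If $j\in X_p$, take $x^\circ=x^*$. Otherwise, conformal decomposition gives an elementary $g\in C(p,q)$ with $g_j=1$. Take $x^\circ=x^*+K^{-p-1}g$. □

We use three kinds of sets attached to $(p,q)$.

- A set $S$ is *valid* if $B(p-1,q+1)\subseteq S\subseteq B(p+1,q-1)$.
- A set $F\subseteq B(p+1,q+1)$ is a *lower set* if some solution of $Ax=b$ has $|x_j|\le K^{9-p}$ outside $F$.
- A set $F'\supseteq B(p+1,q+1)$ is an *upper set* if some $z\in c+W^\perp$ has $|z_j|\le K^{9-q}$ on $F'$.

**Lemma 6.** *From a lower set $F$ and an upper set $F'$, a valid set can be computed in $O(\sqrt{|J|}\log K)$ iterations on the block $J=F'\setminus F$.*

**Proof.** Put $x^\sharp=K^px_J^*$, $z^\sharp=K^qz_J^*$ and $\varepsilon=\omega/K$. Multiply the two affine spaces of the block by $K^p$ and $K^q$. By Lemma 4(ii), they pass within $\varepsilon/40$ of $x^\sharp$ and $z^\sharp$. Shift both by $\varepsilon e/2$. The resulting problem is primal and dual feasible. By Lemma 4(i), an optimal basis gives an optimal pair with entries at most $R=K^{10}$.

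Divide both spaces by $R$ and run the primal rule until $\omega^2/(4R^2)\le\theta\le\omega^2/(2R^2)$. Let $(x,z)$ be the iterate multiplied by $R/(\tau-\theta)$. Lemma 1 and (3) give $1\le x_jz_j\le\omega^4$. They also show that $x-x^\sharp$ is within $\varepsilon$ of $W_J$, and $z-z^\sharp$ is within $\varepsilon$ of $W_J^\perp$. We claim that $S=F\cup\{j\in J:x_j>z_j\}$ is valid.

We first show that
$$z_j\le\omega^6/K\qquad\text{for }j\in J\cap X_{p-1}.\tag{5}$$
This is clear if $x_j\ge K/2$. Otherwise, choose $w\in W_J$ within $\varepsilon$ of $x^\sharp-x$. Then $w_j\ge K/4$, so some elementary $g$ conforming to $w$ has $g_j\ge K/(4n)$. Its nonzero entries have absolute value at least $10K/\omega$.

If $g_l>0$, then $x_l^\sharp>0$ and $z_l^\sharp=0$. Hence $g^Tz^\sharp\le0$ and $g^Tz\le\varepsilon\|g\|_1$. If $g_l<0$, then $x_l\ge K/\omega$ and $z_l\le\omega^5/K$. Consequently $g_jz_j\le\|g\|_1(\omega+\omega^5)/K$. Since $\|g\|_1\le n\rho g_j$, (5) follows.

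Now let $i\in J\cap B(p-1,q+1)$ with $i\notin X_{p-1}$. Choose an elementary $g\in C(p-1,q+1)$ with $g_i=1$. Its support lies in $F'$, so $g_J\in W_J$. On the support of $g_J$ we have $z^\sharp\le1/K$, and (5) applies to its negative entries. Thus
$$z_i\le n\rho(1+\omega+\omega^6)/K<1 .$$
So every index of $J\cap B(p-1,q+1)$ has $z_i<1<x_i$, and $B(p-1,q+1)\subseteq S$. The other inclusion follows dually. □

A *table at stage $t$* consists of sets $S_t(p)$ that are valid at $(p,t-p)$, for $0\le p\le t$. We put $S_t(p)=\emptyset$ for $p<0$ and $S_t(p)=[n]$ for $p>t$. The definitions give
$$x_j^*\le K^{1-p}\ \text{ outside }S_t(p),\qquad z_j^*\le K^{1-t+p}\ \text{ on }S_t(p),\tag{6}$$
$$S_t(p)\subseteq S_{t'}(p')\quad\text{if }p'\ge p+2\text{ and }t'-p'\le t-p-2.\tag{7}$$
For $p,q\ge0$, they also give
$$S_t(p')\subseteq B(p+1,q+1)\quad\text{if }p'\le p\text{ and }t-p'\ge q+2,\tag{8}$$
together with the dual statement.

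In particular, $S_t(p-3)$ and $S_t(p+2)$ are lower and upper sets for $(p,t+1-p)$. For each residue of $p$ modulo 7, these sets form a chain by (7). Thus seven tableaux suffice to advance any part of the table by one stage. We call this a *round*. It costs $O(\sqrt\nu\log K)$ iterations if all its blocks have at most $\nu$ variables.

The *position* $p_j$ of index $j$ at stage $t$ is the odd integer with $j\in S_t(p_j+1)\setminus S_t(p_j-1)$. It satisfies $-1\le p_j\le t+1$ and
$$x_j^*\le K^{2-p_j},\qquad z_j^*\le K^{2-t+p_j}.\tag{9}$$
If $p\ge0$ and $p+q\ge t$, then $B(p,q)\subseteq S_t(p')$ for every $p'>p$. Hence
$$p_l\le p+1\qquad\text{for all }l\in B(p,q).\tag{10}$$

## 5 The algorithm and its complexity

Fix positive integers $s$ and $M\le\min\{n,\ell\}$, and put $k=10M$. Each pass of the algorithm advances the table by $k$ stages.

**Block HLF algorithm**

Compute $S_0(0)$ by Lemma 6 with $F=\emptyset$ and $F'=[n]$. Set $t\leftarrow0$.

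While $t<2\ell+6$ do

1. For each multiple $a$ of $20k$, let $I_a=S_t(a+10k)\setminus S_t(a-10k)$. Call $a$ a *cut* if $|I_a|\le n/M$. By $2k$ rounds, compute $S_{t+i}(p)$ for every cut $a$, all $1\le i\le2k$, and all $|p-a|\le6k-3i$.
2. For consecutive cuts $a<a'$, the *segment* is the block on $J=S_{t+2k}(a')\setminus S_{t+2k}(a)$, scaled as in (11) below. On every nonempty segment, run the primal rule, the dual rule and the procedure of Lemma 3 side by side. Stop them when one gives a $K^{-k}$-solution.
3. Complete the table at stage $t+k$ by Lemma 9.
4. Set $t\leftarrow t+k$.

Compute the output by Lemma 10.

The sets $I_a$ are disjoint, so fewer than $M$ multiples of $20k$ fail to be cuts. Thus $a'-a\le20kM$. By (7), all sets used for the cut $a$ in Step 1 lie between $S_t(a-10k)$ and $S_t(a+10k)$. Step 1 therefore costs $O(k\sqrt{n/M}\log K)=O(\sqrt{kn}\log K)$ iterations.

For $j$ in a segment, let $\pi_j$ be the point of $[a,a'-2k]$ nearest to $p_j$. We use the variables
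$$\xi=x_J/u,\quad\zeta=z_J/v,\qquad u_j=K^{2-\pi_j},\quad v_j=K^{2-t+\pi_j}.\tag{11}$$
Since $u_jv_j=K^{4-t}$ for all $j$, the scaled subspaces are again orthogonal complements. Put $\varepsilon=K^{-2k}$, which is also the value used in Lemma 3.

**Lemma 7.** *The pair $(x_J^*/u,z_J^*/v)$ has entries in $[0,1]$ and is within $\varepsilon$ of an affine pair $(\xi^0,\zeta^0)$ of the segment. Suppose further that*
$$j\in J\cap B(p,q),\qquad\max\{a,0\}\le p<a'-2k,\qquad p+q\ge t+k .$$
*Then there is a $K^{-k-2}$-solution with entries at most $3$ and $\xi_j\ge K^{-p-1}/u_j-\varepsilon$. Dually, the corresponding statement for $\zeta_j$ holds when $j\in J\cap N(p,q)$, $\max\{t+2k-a',0\}\le q<t-a$ and $p+q\ge t+k$.*

**Proof.** By (6), $x_j^*\le K^{1-a}$ and $z_j^*\le K^{1-t-2k+a'}$ on $J$. Together with (9), this gives $x_J^*\le u$ and $z_J^*\le v$. The errors in Lemma 4(ii) are at most $K^{2-a'}\le\varepsilon u_j$ and $K^{2-t-2k+a}\le\varepsilon v_j$.

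Take $x^\circ$ from Lemma 5. We have $B(p,q)\subseteq B(a'-1,t+2k-a'+1)\subseteq S_{t+2k}(a')$. So $\xi=\xi^0+(x^\circ-x^*)_J/u$ lies in the primal affine space. By (10), $u_l\ge K^{1-p}$ for $l\in J\cap B(p,q)$. Hence $\xi$ is within $\varepsilon$ of $x_J^\circ/u\in[0,2]^J$, and
$$\xi^T\zeta^0\le K^{t-p-q-4}+4n\varepsilon\le K^{-k-2}.$$
The pair $(\xi,\zeta^0)$ has the required properties. □

Call an integer $p$ *crowded* if more than $s$ positive entries of $x^*$ satisfy $|p+\log_Kx_j^*|\le20kM+1$. Each entry counts for $O(kM)$ integers, so there are $O(kMn/s)$ crowded integers.

Let $P_j(t)$ be the least $p\in\{0,\dots,t\}$ with $j\in B(p,t-p)$, and put $P_j(t)=t+1$ if there is none. This number is nondecreasing in $t$, and $P_j(t)\le p_j+2$. Let $H_t$ count the pairs $(j,p)$ such that $p$ is crowded and $P_j(t)<p\le P_j(t+k)$. Define $H_t'$ dually. A pair is counted in at most one pass, so
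$$\sum_t(H_t+H_t')=O(M^2n^2/s).\tag{12}$$

**Lemma 8.** *Step 2 takes*
$$O\Big(\big[\sqrt{k(n+H_t+H'_t)}+ks^{2/3}n^{1/3}\log^2(2n)\big]\log K\Big)$$
*iterations.*

**Proof.** The segments are blocks of one tableau, so it suffices to consider one of them. Suppose that each of $x_J^*/u$ and $z_J^*/v$ has at most $s$ entries above $\varepsilon$. Then Lemmas 3 and 7 give the second term of the bound.

Suppose next that $x_J^*/u$ has more than $s$ entries above $\varepsilon$. The corresponding entries of $x^*$ lie in $(K^{2-a'},K^{1-a}]$, so every integer of $[a,a']$ is crowded. Consider the first iterate of the primal rule with $\theta\le2K^{-k-2}$. It has $\theta\ge K^{-k-2}$. The pair $(\xi^0,\zeta^0)$ is a $K^{-k-2}$-solution, so Lemma 1(ii) shows that (3) is a $K^{-k}$-solution.

We bound $\Phi$ at this iterate. Lemma 1(i) gives $x_j\ge K^{-k-3}$ for all $j$. Hence the indices of $I_a\cup I_{a'}$, of which there are at most $2n/M$, contribute $O(n\log K)$ to $\Phi$. By (7), every other index of $J$ satisfies $a+9k\le p_j\le a'-9k$, and so $\pi_j=p_j$.

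For such an index put $p=\max\{p_j,P_j(t+k)\}$. If $p-p_j\le k-4$, then $j\in B(p,t+k-p)$ and Lemma 7 applies. With Lemma 1(ii), it gives $x_j\ge K^{-5-(p-p_j)}$. Whether or not $p-p_j\le k-4$, we obtain
$$\log_K(1/x_j)\le6+\min\{k,p-p_j\}.$$
The integers in $(p_j+2,\min\{p,p_j+k\}]$ are crowded and lie in $(P_j(t),P_j(t+k)]$. Therefore $\Phi=O((n+H_t)\log K)$, and Lemma 1(iii) gives the first term of the bound.

In the remaining case, $z_J^*/v$ has more than $s$ entries above $\varepsilon$. The same argument applies to the dual rule, using the dual part of Lemma 7. □

The solution found in Step 2 need not be near the central path. The next lemma recovers the table from it.

**Lemma 9.** *Step 3 can be carried out in $O(\sqrt n\log(2n)\log K)$ iterations.*

**Proof.** Step 1 has supplied $S_{t+k}(p)$ for all $p$ within $3k$ of a cut. Let $a+3k<p<a'-3k$ and $q=t+k-p$, with $p,q\ge0$. Let $(\xi,\zeta)$ be the $K^{-k}$-solution of the segment, and put $x=u\xi$ and $z=v\zeta$.

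Let $j\in J\cap N(p+1,q+1)$. Apply (2) to $(\xi,\zeta)$ and the solution given by the dual part of Lemma 7. This gives $\xi_jK^{-q-2}/v_j\le K^{3-k}$, that is, $x_j\le K^{9-p}$. With (8), it follows that
$$G=S_t(p-k-2)\cup\{j\in J:x_j>K^{9-p}\}$$
is contained in $B(p+1,q+1)$. By (7), $G$ contains $S_{t+2k}(a)$.

For $j\in J\setminus G$, (7) gives $\pi_j\ge p-k-4$. Hence $x_j\ge-K^{-k}u_j\ge-K^{6-p}$. By Lemma 4, $x$ extends to a solution of $Ax=b$ that agrees with $\bar x$ outside $S_{t+2k}(a')$. Its entries there have absolute value at most $K^{2-a'}$. So $G$ is a lower set for $(p,q)$. Dually,
$$G'=S_t(p+2)\setminus\{j\in J:z_j>K^{9-q}\}$$
is an upper set, and it is contained in $S_{t+2k}(a')$.

Treat even and odd $p$ separately, by bisection. In each phase, apply Lemma 6 to the middle value of every interval not yet treated. Before doing so, enlarge $G$ by the nearest already computed set $S_{t+k}(p^-)$ with $p^-<p$ of the same parity, if there is one. Similarly, intersect $G'$ with the nearest such set on the right.

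By (8), these are still lower and upper sets. The sets of one phase, over all segments, form a chain, so their blocks belong to one tableau. There are $O(\log(kM))=O(\log(2n))$ phases. □

**Lemma 10.** *From a table at a stage $t\ge2\ell+6$, a strictly complementary optimal pair can be found in $O(\sqrt n\log K)$ iterations.*

**Proof.** For $p,q\ge\ell$, the set $B(p,q)$ is a fixed set $B^*$, so $S_t(\ell+1)=B^*$. Let $N^*=[n]\setminus B^*$. Form the direct sum of the two blocks of the chain $\emptyset\subseteq B^*\subseteq[n]$. Scale it by $u_j=K^{2-p_j}$ and $v_j=K^{2-t+p_j}$. Since $x^*_{N^*}=0$ and $z^*_{B^*}=0$, Lemma 4 gives $\bar x_{N^*}=0$ and $\bar z_{B^*}=0$.

Let $j\in B^*$ and $p=p_j+2$. By (10), $p\le\ell+3$. Also $j\in B(p,t-p)\subseteq B^*$. Lemma 5, (9) and (10) give a feasible $x^\circ\le2u$, supported in $B^*$, with $x^\circ_j\ge K^{-5}u_j$. By Lemma 4, $(x^\circ/u,z^*/v)$ is a $0$-solution of the direct sum.

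By Lemma 1(ii), every iterate of the primal rule has $x_j>K^{-6}$ for $j\in B^*$. Dually, it has $z_j>K^{-6}$ for $j\in N^*$. Once $\theta\le K^{-6}$, the pair (3) therefore satisfies $\xi_{B^*}>0$ and $\zeta_{N^*}>0$. Undo the scaling and set $x_{N^*}=0$ and $z_{B^*}=0$. By Lemma 4, the resulting vectors are feasible for (LP) and (LD). □

**Theorem 11.** *Let $A$, $b$, $c$ be real, with $A$ of rank $m$, and let $\rho\ge\rho(A)$ and $L\ge\lambda$ be given. Suppose that some optimal pair has all its positive entries in $[2^{-L},2^L]$. Then a strictly complementary optimal pair can be found in the number of iterations (1).*

**Proof.** After dividing $b$ and $c$ by $2^L$, we may take $\ell=\Theta(L/\lambda)$. If $\ell\le n^{3/4}$, use $2\ell+6$ ordinary rounds and Lemma 10. They cost $O(\sqrt n\,\ell\lambda)=O(n^{3/5}\ell^{13/15}\lambda)$ iterations.

Otherwise run the block algorithm, which makes $O(\ell/k)$ passes. By Lemmas 8–10, (12) and Cauchy–Schwarz, its cost is
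$$O\Big(\big[\ell\sqrt{n/M}+\ell s^{2/3}n^{1/3}+nM\sqrt{\ell/s}\,\big]\lambda\log^2(2n)\Big).$$
Put $\ell_0=\min\{\ell,n^2\}$ and choose
$$M=\lceil\ell_0^{4/15}n^{-1/5}\rceil,\qquad s=\lceil n^{2/5}\ell_0^{-1/5}\rceil .$$
Each of the three terms is then
$$O(\ell n^{3/5}\ell_0^{-2/15})=O(n^{3/5}\ell^{13/15}+n^{1/3}\ell).$$
The $O(\ell\log(2n))$ tableaux also fit within this bound. □

We can now remove the assumption that an optimal pair exists. The first two auxiliary problems below are also used in [5].

**Theorem 12.** *Let the data be integers, let $A$ have rank $m$, let $L$ be as in Section 1, and let $\rho(A)\le\rho\le2^L$ be given. A strictly complementary solution of (HLF) can be found deterministically in*
$$O\big((n^{1/3}L+n^{3/5}L^{13/15}\lambda^{2/15})\log^2(2n)\big)$$
*iterations. Each of (LP) and (LD) that is infeasible receives its own Farkas certificate.*

**Proof.** Consider the problems
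$$\min\{e^Tx':Ax-Ax'=b,\ x,x'\ge0\},\qquad\min\{c^Tx:Ax=0,\ x+x'=e,\ x,x'\ge0\}.$$
Both are solvable, and their matrices have circuit imbalance $\rho(A)$. By Cramer's rule, the nonzero entries of their basic solutions and reduced costs have absolute values between $2^{-O(L)}$ and $2^{O(L)}$. The same holds for (LP). So Theorem 11 applies.

A dual optimum $y^1$ of the first problem satisfies $A^Ty^1\le0$ and $b^Ty^1\ge0$. The last inequality is strict exactly when (LP) is infeasible. An optimum $x^2$ of the second satisfies $Ax^2=0$, $x^2\ge0$ and $c^Tx^2\le0$. Here the last inequality is strict exactly when (LD) is infeasible.

If (LP) and (LD) are both feasible, apply Theorem 11 to them and take $\tau=1$, $\kappa=0$. Otherwise apply it with $b=0$ and $c=0$. This gives $x^3\ge0$ and $z^3=-A^Ty^3\ge0$ with $Ax^3=0$ and $x^3+z^3>0$. Take $\tau=0$ and $(y,x)=(y^3,x^3)+\beta(y^1,x^2)$, with $\beta>0$ so large that $\kappa=b^Ty-c^Tx>0$. □

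## 6 A bound that depends on the matrix alone

Frank and Tardos [9] replace a vector by one with $O(n^3+n^2\log Y)$ bits that has the same signs on all integer vectors of norm at most $Y$. We need a smaller range of values. We obtain it by gradual lattice reduction, a technique used in [10].

We use three properties of LLL reduction [13].

- It does not increase the largest Gram–Schmidt length.
- In a reduced basis, each Gram–Schmidt length is at most $\sqrt2$ times the next.
- A lattice vector outside the span of an initial part of the basis is at least as long as the smallest remaining Gram–Schmidt length.

**Lemma 13.** *Given $w\in\mathbb Q^n$ and an integer $Y\ge1$, one can compute $\tilde w\in\mathbb Q^n$ in polynomial time with the following property. For every $y\in\mathbb Z^n$ with $\|y\|\le Y$, the numbers $y^Tw$ and $y^T\tilde w$ have the same sign. If they are nonzero, then*
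$$2^{-O(n(n+\log Y))}\le|y^T\tilde w|\le2Y .$$

**Proof.** Scale so that $\|w\|\le1$. Put $U=2^{n+1}Y$ and $D=32YU$. Start with $\Lambda=\mathbb Z^n$ and $\delta=1$. Let $w_\Lambda$ be the orthogonal projection of the current $w$ onto the span of $\Lambda$. Give $\Lambda$ the norm $(\|y\|^2+(y^Tw/\delta)^2)^{1/2}$. While $w_\Lambda\ne0$, do the following.

1. If $\|w_\Lambda\|<\delta/(16Y)$, multiply the component $w_\Lambda$ of $w$ by a power of two so that its norm lies in $[\delta/(16Y),\delta/(8Y)]$.
2. Divide $\delta$ by $D$.
3. LLL-reduce the basis. Delete its last vector as long as that vector has Gram–Schmidt length above $2Y$.

At the start of a pass, all Gram–Schmidt lengths are at most $U$. Steps 1 and 2 multiply norms by at most $2D$, so a deleted length is at most $2DU\le U^6$. The volume of $\Lambda$ in the new norm is $\det\Lambda\cdot(1+\|w_\Lambda\|^2/\delta^2)^{1/2}$. Steps 1 and 2 multiply it by at least $D/(32Y)=U$.

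The volume starts at 1 or more and is at most $U^n$ after each pass. All deletions together divide it by at most $U^{6n}$. Hence there are at most $7n$ passes. Each adds polynomially many bits to $w$, so the running time is polynomial. Let $\tilde w$ be the final vector. It has norm at most 2.

Fix $y$ with $\|y\|\le Y$. While $y\in\Lambda$, Step 1 multiplies $y^Tw$ by a positive factor. If $y$ never leaves $\Lambda$, then $y^Tw=0$ at the end, and hence throughout. If it leaves, its norm at that moment exceeds $2Y$, so $|y^Tw|>\delta$. Later passes change $y^Tw$ by at most $\delta/8+\delta/(8D)+\dots\le\delta/4$. Its sign is therefore preserved, and $|y^T\tilde w|\ge D^{-7n}/2$. □

**Theorem 14.** *Let $A$ be an integer matrix of rank $m$ whose subdeterminants are bounded in absolute value by a given integer $\Delta$. For all rational $b$ and $c$, the output of Theorem 12 can be obtained with*
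$$O\big(n^{22/15}(n+\log\Delta)\log^2(2n)\big)$$
*iterations, together with polynomial-time lattice reductions and Carathéodory decompositions. In particular, $O(n^{22/15}L_A\log^2(2n))$ iterations suffice, where $L_A\ge n$ is the length of $A$.*

**Proof.** The auxiliary matrices in Theorem 12 also have subdeterminants bounded by $\Delta$. So it suffices to treat a solvable problem.

Apply Lemma 13 to $b$ and to $c$, with $Y=n\Delta$. Every entry of a basic solution has the form $y^Tb/\det A_{\mathcal B}$ for an integer vector $y$ with $\|y\|\le Y$. Every reduced cost has the same form with $c$ in place of $b$. Rounding therefore preserves the signs of all these entries, for every basis. It also puts their nonzero absolute values between $2^{-L'}$ and $2^{L'}$, where $L'=O(n(n+\log\Delta))$. Apply Theorem 11 to the rounded problem, with $\rho=\Delta$ and this $L'$.

Write the primal solution found as a convex combination of basic feasible solutions plus a recession direction. Replace each basic solution by the one for the original $b$ with the same basis. This gives a feasible point of (LP) with the same support. Treat the dual slack in the same way. The resulting pair is strictly complementary.

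Finally, Hadamard's inequality gives $\log\Delta=O(L_A)$. □

The rounding uses only $b$, $c$, $n$ and $\Delta$. Its cost and that of the final decompositions are not included in the iteration count. We have not implemented the algorithm and make no claim about its practical speed.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior point methods are not worse than simplex, arXiv:2206.08810.

[2] P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman and S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, Proc. STOC (2011).

[3] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, Journal of the ACM 42(1995)488.

[4] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, arXiv:1912.06252.

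[5] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time, arXiv:2610.26073.

[6] D. Dadush, B. Natura and L. A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers, arXiv:2009.04942.

[7] F. Ekbatani, B. Natura and L. A. Végh, Circuit imbalance measures and linear programming, arXiv:2108.03616.

[8] A. Ene and A. Vladu, Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares, Proc. ICML (2019).

[9] A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7(1987)49.

[10] M. van Hoeij and A. Novocin, Gradual sub-lattice reduction and a new complexity for factoring polynomials, Proc. LATIN (2010).

[11] N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4(1984)373.

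[12] Y. T. Lee and A. Sidford, Solving linear programs with sqrt(rank) linear system solves, arXiv:1910.08033.

[13] A. K. Lenstra, H. W. Lenstra, Jr. and L. Lovász, Factoring polynomials with rational coefficients, Mathematische Annalen 261(1982)515.

[14] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390.

[15] Yu. Nesterov and A. Nemirovski, Primal central paths and Riemannian distances for convex sets, Foundations of Computational Mathematics 8(2008)533.

[16] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Operations Research 34(1986)250.

[17] A. W. Tucker, Dual systems of homogeneous linear relations, in: *Linear Inequalities and Related Systems* (Princeton University Press, 1956) p. 3.

[18] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Mathematical Programming 74(1996)79.

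[19] X. Xu, P.-F. Hung and Y. Ye, A simplified homogeneous and self-dual linear programming algorithm and its implementation, Annals of Operations Research 62(1996)151.

[20] Y. Ye, M. J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, Mathematics of Operations Research 19(1994)53.
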